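# Rationale-Guided Learning Beyond Two Responses: Logarithmic Learning Time and a Sharp Threshold on the Auxiliary Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards stalls on problems that the policy almost never solves. Rationale-Guided Policy Optimization (RGPO) addresses this by adding to GRPO a supervised step, of weight $\lambda$, on verified responses produced with hints. For one prompt with two responses and initial success probability $p_0$, Phan et al. proved that RGPO learns in $O(\log(1/p_0))$ steps, whereas GRPO needs $\Omega(1/p_0)$. We determine when the logarithmic guarantee survives shared parameters and multiple correct responses. For separable linear-softmax policies and groups of size $K$, it holds on every instance **if and only if $\lambda\le\sqrt{K-1}$**. The upper bound allows any learning rate and any choice of correct responses by the guide. For autoregressive policies with unique correct responses, it holds for every $\lambda$. Above the threshold the separation can reverse: for every $k$ there is a two-parameter instance on which RGPO, with a guide that never fails, needs more than $p_0^{-k}$ steps, while GRPO needs at most $p_0^{-1-1/k}$. We also determine the exact leading constant in the two-response model.

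## 1 Introduction

Reinforcement learning with verifiable rewards improves a language model by reinforcing its own correct responses. When these are rare, most sampled groups contain only failures, and Group Relative Policy Optimization (GRPO) [2] makes no update. RGPO, introduced by Phan et al. [1], responds to such groups by revealing part of a reference rationale. It then trains on the verified revisions under the original prompt. The main theorem of [1] shows that this reduces the learning time from $\Omega(1/p_0)$ to $O(\log(1/p_0))$.

That theorem concerns one logit, one correct response and one incorrect response, so every update helps. This monotonicity is lost in larger models. An update on one prompt can damage another, and imitating one correct response takes probability from the other correct responses. We show that the first effect alone never destroys the logarithmic rate on separable problems. The two effects together can destroy it, and the auxiliary weight decides whether they do.

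Our contributions are the following.

- We prove **logarithmic learning time with shared parameters** for sampled RGPO, including its reward gate and hint scheduler, whenever $\lambda$ is at most a critical value $\lambda_c$ (Theorem 1). The bound is explicit and has no factor exponential in the group size or hint level.
- We show that **the critical value is exact**. For every $\lambda>\lambda_c$, correct guidance can make RGPO slower than GRPO by an arbitrary power of $1/p_0$ (Theorem 2).
- We obtain the **exact leading constant** in the model of [1] (Proposition 3).

## 2 Related Work

**Provable benefits of hints.** The closest result is Theorem 2 of [1], whose update rule, scheduler and useful-hint condition we retain. UFT [3] uses solution prefixes to reduce the cost of learning in a search tree from exponential to polynomial in its height. BREAD [4] and QuestA [5] prove benefits of partial solutions in random-walk and tabular models.

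**Post-training linear policies.** Mousavi-Hosseini and Erdogdu [6] obtain nearly minimax rates for linear autoregressive models under a token-level margin condition, including for a sampler that explores only after a failure. They assume a unique correct response and update only on successes, with prescribed step sizes. Our separability assumption extends theirs. We do not improve their minimax rates, but we treat several correct responses, negative advantages, a hint scheduler and arbitrary step sizes. Without hints, Huang et al. [7] give guarantees governed by the mean inverse success probability of the base model. Proposition H.1 of [8] shows that a margin along one reference solution is insufficient when several responses are correct.

**Imitation with many correct answers.** Joshi et al. [9] show that likelihood maximization on correct demonstrations can fail when correct answers are not unique. Adding a supervised loss has also been observed to perform worse than reinforcement learning alone [10]. Theorem 2 locates the onset of such a failure for RGPO.

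**Proof techniques.** Our upper bound follows the perceptron argument of Novikoff [11], versions of which are used for logistic regression with large steps [12]. See also [13] for large-step multiclass SGD. Our lower bound uses exponential drift analysis in the manner of Hajek [14]. The new ingredients are the inequality that balances the two RGPO updates, a potential for the scheduler, and the trapping construction.

## 3 Background

### 3.1 Group Relative Policy Optimization

Rewards are binary. GRPO draws $K\ge2$ independent responses from $\pi_\theta(\cdot\mid x)$, of which $n$ are correct. We call the group *mixed* if $0<n<K$. As in the analysis of [1], there is one gradient step per group, with no KL penalty or length normalization. On a mixed group its direction is

$$
G=b(n)(\bar s^+-\bar s^-),\qquad b(n)=\frac{n(K-n)}{K\sqrt{n(K-n)}+K^2\epsilon}.
$$

Here $\bar s^+$ and $\bar s^-$ average the score $\nabla\log\pi_\theta(y\mid x)$ over the correct and the incorrect responses, and $\epsilon\ge0$ is the normalization stabilizer. On other groups $b(n)=0$ and $G=0$. Define

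$$
\lambda_c=K\,b(1)=\frac{K-1}{\sqrt{K-1}+K\epsilon}.
$$

For standard normalization, $\epsilon=0$, this is $\sqrt{K-1}$.

### 3.2 Rationale-Guided Policy Optimization

Each of $M$ prompts has a hint level $g_t(x)\in\{0,\dots,N\}$, initially zero. Visit $t$ draws a uniformly random prompt $x_t$ and an unguided group. If the whole group fails and $g_t(x_t)>0$, a guide proposes $K_g\ge1$ responses, and the correct ones are accepted. Let $A_t$ be the event that some response is accepted. Let $S_t$ be the mean score of the accepted responses under the unhinted prompt. Then

$$
\theta_{t+1}=\theta_t+\eta\Delta_t,\qquad \Delta_t=G_t+\lambda_t\mathbf 1_{A_t}S_t,
$$

where $\lambda_t$ is chosen before the group is drawn. The level of $x_t$ rises by one if the whole group failed and falls by one otherwise, clipped to $[0,N]$. *Plain GRPO* uses groups of size $K+K_g$ and no guide.

**Useful-hint condition.** There are $g_*\in\{1,\dots,N\}$ and $c>0$ such that, whenever $g_t(x_t)\ge g_*$, the event $A_t$ has probability at least $c$ given the history and the failure of the whole group.

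The guide is otherwise arbitrary and may depend on the history and the failed responses. For hitting-time bounds, the condition is needed only until the target is reached.

## 4 Learning Time of Rationale-Guided Policy Optimization

### 4.1 Problem setup

Responses to $x$ consist of $H_x\le H$ tokens from finite alphabets. Given a base model $\pi_0$ with full support, let

$$
\pi_\theta(v\mid x,y_{<h})\propto\pi_0(v\mid x,y_{<h})\exp\langle\theta,\phi(x,y_{<h},v)\rangle,\qquad\theta_0=0.
$$

Features of tokens at the same prefix are within Euclidean distance $1$ of each other. We call an instance *separable* if it has the following two properties.

1. **Stagewise correctness.** Each position has a nonempty proper set of valid tokens, and a response is correct exactly when all its tokens are valid. After a valid prefix, $\pi_0$ and $\phi$ depend only on $(x,h,v)$, and we write the feature as $\phi_{x,h}(v)$. After an invalid token they may depend on the prefix arbitrarily.
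2. **Margin.** Put $\Phi_x(y)=\sum_h\phi_{x,h}(y_h)$. There are a unit vector $u$ and $\gamma\in(0,1]$ such that $\langle u,\Phi_x(y)-\Phi_x(y')\rangle\ge\gamma$ for every prompt $x$, correct $y$ and incorrect $y'$.

The instance is *tied* if, in addition, $\langle u,\Phi_x(y)\rangle$ is the same for all correct responses to each prompt.

The first property is automatic in two standard models. One is the sequence-level linear-softmax model with an arbitrary verifier, obtained by taking $H=1$. The other is the linear autoregressive model with one correct response per prompt. In that model every separable instance is tied. Separability is also necessary there for accuracy to approach $1$: the probability of each valid token must tend to $1$, so $\theta$ itself eventually separates.

Write $p_t(x)$ for the unguided success probability and $\bar p_t$ for its average over prompts. For $\tau\in(0,1)$, let

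$$
T_\tau=\inf\{t:\bar p_t\ge\tau\},\qquad p_0=\min_xp_0(x),\qquad L=\max_{x,\ y\text{ correct}}\log\frac1{\pi_0(y\mid x)}.
$$

With unique correct responses, $L=\log(1/p_0)$. In the *rare-success limit* we let $p_0\downarrow0$ and fix the features, the hyperparameters, the hint constants and the base model's conditional law on correct responses. Then $L=\log(1/p_0)+O(1)$.

### 4.2 Why a small auxiliary weight helps

Suppose $0<\lambda_{\min}\le\lambda_t\le\lambda_{\max}$. Let $\Gamma=H$ if correct responses are unique, and $\Gamma=H^2$ otherwise. Define

$$
\kappa=\max\Big\{1,\frac{\lambda_{\max}}{\lambda_c}\Big\},\qquad
D=\frac{Mg_*+2}{b(1)}+\frac{\kappa(Mg_*+1/c)}{\lambda_{\min}},
$$

$$
\Lambda(\xi)=\frac{4\kappa L+2\log(HK/\xi)+4}{\eta\gamma^2}+\frac{(2+\kappa\lambda_{\max})\Gamma}{\gamma^2}.
$$

**Theorem 1 (Logarithmic learning time).** *Consider a separable instance satisfying the useful-hint condition. Suppose that $\lambda_{\max}\le\lambda_c$ or that the instance is tied. For every $\eta>0$, $\tau\in(0,1)$ and $n\ge1$,*

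$$
\mathbb E[T_\tau]\le\frac{2D}{1-\tau}\,\Lambda\Big(\frac{1-\tau}{D}\Big),
\qquad
\mathbb E\sum_{t<n}(1-\bar p_t)\le2D\,\Lambda(1/n).
$$

*In the rare-success limit, $\mathbb E[T_\tau]=O(\log(1/p_0))$, and the cumulative error is $O(\log(n/p_0))$.*

The dimension and the number of responses enter only through $L$ and $\gamma$. If every prompt starts with success probability $O(p_0)$, plain GRPO still needs $\Omega(1/p_0)$ visits by the argument of [1], since it cannot move before its first success.

The value $\lambda_c$ comes from comparing two terms at a small success probability $p$. GRPO reinforces the policy's own correct responses with total weight about $\lambda_cp$. The normalizing term of the supervised gradient penalizes those responses with weight up to about $\lambda p$. When $\lambda\le\lambda_c$, the first term covers the second.

### 4.3 Why a large auxiliary weight hurts

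**Theorem 2 (Reversal above the threshold).** *Fix $K,K_g,N,\epsilon,\eta,\tau$, a constant weight $\lambda>\lambda_c$, and $k\ge1$. There is a family of separable instances with $H=1$, $\theta\in\mathbb R^2$, at most three responses per prompt and $c=g_*=1$ such that, in the rare-success limit,*

$$
\Pr\big(T_\tau^{\rm RGPO}>p_0^{-k}\big)\to1,
\qquad
\Pr\big(T_\tau^{\rm plain}\le p_0^{-1-1/k}\big)\to1.
$$

Consequently, RGPO with a constant positive weight has logarithmic learning time on all separable instances exactly when $\lambda\le\lambda_c$.

Both theorems use only the properties of $b$ listed in (1) below. They therefore also apply without standard-deviation normalization, where $\lambda_c=1-1/K$, and with a leave-one-out baseline, where $\lambda_c=1$.

### 4.4 The exact rate for two responses

**Proposition 3 (Leading constant).** *Let $M=H=1$, with two responses whose features are at distance $\gamma$. Under the useful-hint condition and $\lambda_t\ge\lambda_{\min}>0$,*

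$$
\mathbb E[T_\tau]\le(1+o(1))\,\frac{\log(1/p_0)}{\eta\gamma^2\lambda_{\min}c}\qquad(p_0\downarrow0).
$$

*Equality holds if $\lambda_t\equiv\lambda_{\min}$ and the guide's conditional success probability never exceeds $c$.*

The model of [1] is the case $\gamma=1$. Its bound has a leading constant larger by the factor $(g_*+1)(1-\tau)^{-K(g_*+1)-1}$, which is $3\cdot10^{13}$ for $K=4$, $g_*=2$ and $\tau=0.9$. Proposition 3 also shows that a term of order $L/(\eta\gamma^2\lambda_{\min}c)$ is unavoidable in Theorem 1.

## 5 Conclusion

The logarithmic learning time of RGPO extends to separable policies with shared parameters, even though individual updates can then be harmful. With several correct responses, the guarantee requires that the auxiliary weight not exceed $\lambda_c$. Beyond that value, verifying every guided response does not prevent guidance from slowing learning by an arbitrary polynomial factor.

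## References

[1] H. Phan, M. Pham, C. Pham, C. Hegde, T. Le, Q. Lei. Rationale-Guided Policy Optimization: Learning to Reason with Adaptive Rationale Scaffolding. arXiv:2610.07342, 2026.

[2] Z. Shao et al. DeepSeekMath: Pushing the Limits of Mathematical Reasoning in Open Language Models. arXiv:2402.03300, 2024.

[3] M. Liu, G. Farina, A. Ozdaglar. UFT: Unifying Supervised and Reinforcement Fine-Tuning. arXiv:2505.16984, 2025.

[4] X. Zhang et al. BREAD: Branched Rollouts from Expert Anchors Bridge SFT & RL for Reasoning. arXiv:2506.17211, 2025.

[5] J. Li et al. QuestA: Expanding Reasoning Capacity in LLMs via Question Augmentation. arXiv:2507.13266, 2025.

[6] A. Mousavi-Hosseini, M. A. Erdogdu. Post-Training with Policy Gradients: Optimality and the Base Model Barrier. arXiv:2603.06957, 2026.

[7] A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, D. J. Foster. A Theory of Policy Optimization in Post-Training: Coverage Collapse and Reference Resets. arXiv:2611.14467, 2026.

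[8] Solvable Yet Lost: A Sharp Theory of Learning from Binary Rewards. arXiv:2612.42525.

[9] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, N. Srebro. Learning to Answer from Correct Demonstrations. arXiv:2510.15464, 2025.

[10] Beyond Two-Stage Training: Cooperative SFT and RL for LLM Reasoning. arXiv:2509.06948, 2025.

[11] A. B. J. Novikoff. On Convergence Proofs on Perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[12] J. Wu, P. L. Bartlett, M. Telgarsky, B. Yu. Large Stepsize Gradient Descent for Logistic Loss: Non-Monotonicity of the Loss Improves Optimization Efficiency. COLT, 2024.

[13] K. Emmanouilidis, L. MacDonald, S. Tarmoun, R. Vidal. Convergence of Large-Stepsize SGD for the Cross-entropy Loss via Stochastic Lyapunov Stability. arXiv:2606.30930, 2026.

[14] B. Hajek. Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications. Advances in Applied Probability, 1982.

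## A Theoretical Analysis

For $0<n<K$, the definition of $b$ gives

$$
b(n)=b(K-n),\qquad 0<b(1)\le b(n)\le\min\{n\,b(1),\,1/2\}. \tag{1}
$$

Let $n\sim\operatorname{Binomial}(K,p)$, $w(p)=\mathbb E\,b(n)$ and $q=(1-p)^K$. Then

$$
\lambda_c\,p(1-p)^{K-1}\le w(p)\le\lambda_c\min\{p,1-p\}, \tag{2}
$$

$$
(1-q)(1-p)\le\Pr(\text{mixed})\le w(p)/b(1). \tag{3}
$$

The lower bound in (2) keeps only the term $n=1$. The lower bound in (3) follows from $\Pr(\text{mixed})=1-q-p^K$ and $p^K\le p^2\le p(1-q)$. The upper bounds follow from (1).

### A.1 Progress at one visit

Condition on the history and the visited prompt, and drop the indices $t$ and $x$. In this subsection and in Lemma 6 we also allow $\lambda_t=0$, which covers plain GRPO.

Let $f_h$ be the probability of an invalid token at position $h$ after a valid prefix. Let $\mu_h^+$ and $\mu_h^-$ be the mean features there, conditional on a valid and on an invalid token. Put $f=\sum_hf_h$. Since $p=\prod_h(1-f_h)$, we have $1-p\le f\le H$. Differentiating gives, for every correct $y$,

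$$
\nabla\log p=\sum_hf_h(\mu_h^+-\mu_h^-),\qquad
\nabla\log\pi_\theta(y)=\nabla\log p+\Phi(y)-\sum_h\mu_h^+. \tag{4}
$$

The mean scores of correct and incorrect responses are $\nabla\log p$ and $\nabla\log(1-p)$. Hence, as computed in [1],

$$
\mathbb E\,G=\alpha\nabla\log p,\qquad\alpha=\frac{w(p)}{1-p}\le\lambda_c\le K.
$$

Set $\beta=\lambda_t\Pr(A)$, and define the *activity* of the visit as $a=(\alpha+\beta)f$. Then $a\ge w(p)+\beta(1-p)$. The gate gives $\beta\le\lambda_tq$, so (2) gives $\beta p\le(\lambda_t/\lambda_c)w(p)$. Writing $\beta=\beta p+\beta(1-p)$, we obtain

$$
w(p)\le a,\qquad\beta\le\kappa a. \tag{5}
$$

**Lemma 4 (Alignment).** *If $\lambda_{\max}\le\lambda_c$ or the instance is tied, then $\langle u,\mathbb E\Delta\rangle\ge\gamma a$.*

*Proof.* Let
$$\zeta=\max_{y\text{ correct}}\Big\langle u,\sum_h\mu_h^+-\Phi(y)\Big\rangle,$$
and let $y$ attain the maximum. The vector $\sum_h\mu_h^+$ is an average of $\Phi$ over correct responses, so $\zeta\ge0$. In the tied case $\zeta=0$.

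Fix $h$. Draw $y'$ from the invalid conditional law at position $h$ and the valid conditional laws elsewhere. This response is incorrect, so

$$
\gamma\le\langle u,\Phi(y)-\mathbb E\Phi(y')\rangle=\langle u,\mu_h^+-\mu_h^-\rangle-\zeta.
$$

By (4), $\langle u,\nabla\log p\rangle\ge(\gamma+\zeta)f$. On $A$ we also have $\langle u,S\rangle\ge(\gamma+\zeta)f-\zeta$, whichever responses were accepted. Therefore

$$
\langle u,\mathbb E\Delta\rangle\ge(\alpha+\beta)(\gamma+\zeta)f-\beta\zeta=\gamma a+\zeta(a-\beta).
$$

Either $\zeta=0$, or $\kappa=1$ and (5) gives $a\ge\beta$. ∎

**Lemma 5 (Growth of the parameter).** *For every $\xi\in(0,1]$,*

$$
\langle\theta,\mathbb E\Delta\rangle\le\big(2\kappa L+\log(HK/\xi)\big)a+\xi,
\qquad
\mathbb E\|\Delta\|^2\le(2+\kappa\lambda_{\max})\Gamma a.
$$

*Proof.* At position $h$ after a valid prefix, the log-ratio $\log(\pi_\theta(v)/\pi_0(v))$ differs from $\langle\theta,\phi_h(v)\rangle$ by a constant. It is at most $L$ on valid tokens. By the log-sum inequality, its conditional mean on invalid tokens is at least $\log f_h$. Thus

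$$
\langle\theta,\mu_h^+-\mu_h^-\rangle\le L+\log(1/f_h).
$$

The unconditional mean of the log-ratio is a KL divergence and is nonnegative. So for every correct $y$,

$$
\langle\theta,\nabla\log\pi_\theta(y)\rangle\le\log\frac{\pi_\theta(y)}{\pi_0(y)}\le L.
$$

It follows that $\langle\theta,\mathbb E\Delta\rangle\le\alpha\sum_hf_h\big(L+\log(1/f_h)\big)+\beta L$. The inequality $\log t\le t$ gives $f_h\log(1/f_h)\le f_h\log(HK/\xi)+\xi/(HK)$. The first claim now follows from $\alpha f\le a$, $\alpha\le K$ and (5).

For the second claim, note that $G=0$ on $A$. Every score has norm at most $H$, so $\|G\|^2\le4H^2b(n)^2\le2H^2b(n)$. By (5),

$$
\mathbb E\|\Delta\|^2\le H^2\big(2w(p)+\lambda_{\max}\beta\big)\le(2+\kappa\lambda_{\max})H^2a.
$$

Now suppose the correct response is unique. Its score is $\nabla\log p$, whose squared norm is at most $f^2\le Hf$. The token scores of a sampled response are martingale differences. The conditional second moment at position $h$ is at most $f_h$ after a valid prefix, and at most $1$ otherwise. Its mean is therefore at most the probability of an invalid token among the first $h$, which is at most $1-p$.

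The score thus has second moment at most $H(1-p)$, and at most $H$ conditional on failure. Since $\|G\|^2\le b(n)(\|\bar s^+\|^2+\|\bar s^-\|^2)$ and $w(p)\le\alpha$,

$$
\mathbb E\|\Delta\|^2\le w(p)(Hf+H)+\lambda_{\max}\beta Hf\le(2+\lambda_{\max})Ha.\qquad∎
$$

### A.2 Learning time below the threshold

All stopping times below refer to the history before the next prompt is drawn. For a bounded stopping time $T$, write $\mathcal A=\mathbb E\sum_{t<T}a_t$.

**Lemma 6 (Total activity).** *Under the hypothesis of Lemma 4, if $\xi\in(0,1]$ and $\xi\,\mathbb E[T]\le1+\mathcal A$, then $\mathcal A\le\Lambda(\xi)$.*

*Proof.* Since $\Lambda\ge1$, we may assume $\mathcal A\ge1$, so that $\xi\,\mathbb E[T]\le2\mathcal A$. Summing Lemma 4 gives $\mathbb E\langle u,\theta_T\rangle\ge\eta\gamma\mathcal A$. Expanding $\|\theta_t+\eta\Delta_t\|^2$ and summing Lemma 5 gives

$$
\mathbb E\|\theta_T\|^2\le2\eta\big(2\kappa L+\log(HK/\xi)+2\big)\mathcal A+\eta^2(2+\kappa\lambda_{\max})\Gamma\mathcal A=\eta^2\gamma^2\Lambda(\xi)\mathcal A.
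$$

The claim follows from $(\mathbb E\langle u,\theta_T\rangle)^2\le\mathbb E\|\theta_T\|^2$. ∎

**Lemma 7 (Cost of the scheduler).** *Under the useful-hint condition and $\lambda_t\ge\lambda_{\min}>0$,*
$$\mathbb E\sum_{t<T}(1-\bar p_t)\le D(1+\mathcal A).$$

*Proof.* Define
$$\Psi_t=\sum_x(g_*-g_t(x))_+\,(1-p_t(x))\in[0,Mg_*].$$
Condition on the history and the visited prompt, and let $g$ be its level. Update the level first and the parameter second.

An all-failure group at $g<g_*$ lowers $\Psi$ by $1-p$, and one at $g\ge g_*$ leaves it unchanged. A group with a success raises it by at most $1-p$. The parameter update changes $\Psi$ by at most $Mg_*$, and occurs only on a mixed group or on $A$. By (3),

$$
\mathbb E[\Psi_{t+1}-\Psi_t]\le-q(1-p)\mathbf 1_{g<g_*}+(Mg_*+1)\Pr(\text{mixed})+Mg_*\Pr(A).
$$

The useful-hint condition and (3) also give

$$
1-p\le q(1-p)\mathbf 1_{g<g_*}+\Pr(A)/c+\Pr(\text{mixed}).
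$$

By (3) and (5), $\Pr(\text{mixed})\le a/b(1)$ and $\Pr(A)\le\kappa a/\lambda_{\min}$. Adding the two displays yields $1-p\le\mathbb E[\Psi_t-\Psi_{t+1}]+Da$. Average over the prompt, sum over $t<T$, and use $\Psi_0\le Mg_*\le D$. ∎

*Proof of Theorem 1.* Take $T=T_\tau\wedge n$. Lemma 7 gives $(1-\tau)\mathbb E[T]\le D(1+\mathcal A)$. Hence Lemma 6 applies with $\xi=(1-\tau)/D$, and $\mathbb E[T]\le2D\Lambda(\xi)/(1-\tau)$. Letting $n\to\infty$ proves the first bound. For the second, apply both lemmas with $T=n$ and $\xi=1/n$. ∎

### A.3 Learning time above the threshold

Multiplying all features by $\varsigma$ has the same effect on the sequence of policies as multiplying $\eta$ by $\varsigma^2$. It therefore suffices to prove Theorem 2 with bounded features and a sufficiently small $\eta$ that does not depend on $p_0$. Rescaling then restores the prescribed learning rate and the feature normalization.

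**Construction.** Choose an integer $m>2(k+1)$ with $\frac1{m+1}<\tau<\frac m{m+1}$, and set $M=m+1$. Let $\sigma$ be the logistic function and $d=\lambda-\lambda_c>0$. Define $z_+,\iota_1,z_-,\iota_2,\delta$, in that order, by

$$
\sigma(z_++1)=\frac d{4K\lambda},\qquad
\iota_1=\frac{d\,\sigma(z_+)}2,\qquad
\sigma(z_-)=\frac{\iota_1}{2(2K+1)\lambda},
$$

$$
\iota_2=\frac{d\,\sigma(z_--1)}8,\qquad
\delta=\frac{\iota_1}{32\lambda}.
$$

Then $z_-<z_+$, $0<\iota_1,\iota_2<\lambda/2$ and $\delta<1$. Put $\nu=(-(\lambda-\iota_1),\ \delta\iota_2)$. Every prompt has one incorrect response, with feature $0$.

- The single *easy* prompt has two correct responses, $y_A$ with feature $(1,0)$ and $y_B$ with feature $(1,\delta)$. Its base policy is uniform. At every positive level the guide returns $y_A$.
- Each of $m$ *hard* prompts has one correct response, with feature $\nu/(\lambda m)$ and base probability $p_0$. At every positive level the guide returns it.

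For small $\omega>0$, the vector $(\omega,1)$ has positive inner product with every correct feature, so the instance is separable. We use the coordinates

$$
s=\delta\theta^{(2)},\qquad z=\theta^{(1)}+\log(1+e^s).
$$

The easy prompt has success probability $p=\sigma(z)$, of which $y_B$ has share $\sigma(s)$. The hard prompts have a common success probability $p'$, given by

$$
\operatorname{logit}p'=\operatorname{logit}p_0+\frac{(\lambda-\iota_1)\big(\log(1+e^s)-z\big)+\iota_2s}{\lambda m}. \tag{6}
$$

To raise $p'$ substantially, the policy must make $z$ very negative or $s$ very positive. We show that RGPO resists both.

Fix a convex $C^2$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Then $t-1\le\psi(t)\le\max\{t,0\}$. Define

$$
U(\theta)=\psi(s)+\delta\,\psi(z-z_+)+\delta\,\psi(z_--z).
$$

This function has bounded gradient and Hessian. In the *frozen process*, $\theta$ is held fixed while prompts, responses and hint levels evolve as usual.

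**Lemma 8 (Restoring drift).** *There are an integer $\ell$ and constants $c_0,c_1>0$, independent of $p_0$ and $\eta$, with the following property. If $U(\theta)>2$ and $p'\le c_0$, then from any initial hint levels the frozen process satisfies*
$$\mathbb E\sum_{t<\ell}\langle\nabla U(\theta),\Delta_t\rangle\le-c_1.$$

*Proof.* Let $p_x$ be the success probability of prompt $x$, and let $q_x=(1-p_x)^K$. The level of $x$ is positive whenever its latest group failed entirely. Hence $\Pr(g_t(x)>0)\ge q_x-(1-1/M)^t$. The average acceptance probability $r_x=\frac{q_x}{\ell}\sum_{t<\ell}\Pr(g_t(x)>0)$ therefore satisfies

$$
1-2Kp_x-M/\ell\le q_x^2-M/\ell\le r_x\le1.
$$

Put $\varrho=(2K+1)c_0+M/\ell$, and choose $c_0$ and $\ell$ so that $\lambda\varrho\le\min\{\iota_1,\iota_2\}/4$.

Let $r$ be the value of $r_x$ at the easy prompt, whose mean correct feature is $(1,\delta\sigma(s))$. Summing the mean updates over prompts gives $\mathbb E\sum_{t<\ell}\Delta_t=(\ell/M)F$, where

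$$
F_1=w(p)+\lambda r(1-p)-\chi(\lambda-\iota_1),\qquad
F_2=\delta\big[\sigma(s)\big(w(p)-\lambda rp\big)+\chi\iota_2\big],
$$

$$
\chi=\frac1{\lambda m}\sum_{x\text{ hard}}\big(w(p')+\lambda r_x(1-p')\big)\in[1-\varrho,1].
$$

Using $0\le w(p)\le\lambda_cp$ and $1-2Kp-\varrho\le r\le1$, we obtain

$$
\iota_1-(2K+1)\lambda p-\lambda\varrho\le F_1\le\iota_1-dp+\lambda\varrho,\qquad|F_2|\le2\lambda\delta.
$$

Thus $F_1\ge\iota_1/4$ for $z\le z_-$, and $F_1\le-\iota_1/4$ for $z\ge z_+$.

Let a dot denote differentiation along $F$. Then $\dot s=\delta F_2$ and $\dot z=F_1+\sigma(s)\dot s$, and $|\dot s|\le2\lambda\delta^2=\delta\iota_1/16$. So $\dot z\ge\iota_1/8$ for $z\le z_-$, and $\dot z\le-\iota_1/8$ for $z\ge z_+$. In particular, the last two terms of $U$ always have nonpositive derivative. There are two cases.

If $z\notin[z_--1,z_++1]$, then $\dot U\le\delta\iota_1/16-\delta\iota_1/8=-\delta\iota_1/16$.

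If $z\in[z_--1,z_++1]$, then $U>2$ forces $s>1$. Since $p\le d/(4K\lambda)$,

$$
w(p)-\lambda rp\le p(-d+2K\lambda p+\lambda\varrho)\le-dp/2+\lambda\varrho.
$$

As $\sigma(s)\ge1/2$ and $dp\ge8\iota_2$, we get $F_2\le\delta(-2\iota_2+\lambda\varrho+\iota_2)\le-\delta\iota_2/2$. Hence $\dot U\le\dot s\le-\delta^2\iota_2/2$. ∎

*Proof of Theorem 2, lower bound for RGPO.* Constants in this part are independent of $p_0$ and $\eta$ unless indicated. The definition of $U$ gives

$$
s\le U+1,\qquad\log(1+e^s)\le U+2,\qquad -z\le1-z_-+U/\delta.
$$

By (6), $\operatorname{logit}p'\le\operatorname{logit}p_0+C_1(1+U)$ for some $C_1>0$. Set $R=\log(1/p_0)/(2C_1)$. On $\{U\le R\}$ we have $p'=O(\sqrt{p_0})$. For small $p_0$, this implies $p'\le c_0$ and $\bar p\le1/M+p'<\tau$.

Divide time into blocks of $\ell$ visits, and let $U_j=U(\theta_{j\ell})$. Update directions are bounded, so within a block $\theta$ moves by $O(\eta)$ and $U$ moves by at most $C_2\eta$. Such a move changes each response law by $O(\eta)$ in total variation, uniformly in the base model. It also changes the update direction for any given outcome by $O(\eta)$.

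We can therefore couple each block with the frozen process so that all outcomes agree with probability $1-O(\eta)$. The two expected sums of update directions then differ by $O(\eta)$. Let $X_j=(U_{j+1}-U_j)/\eta$, so that $|X_j|\le C_2$. For small $\eta$, Taylor's theorem and Lemma 8 give

$$
\mathbb E[X_j\mid\text{history}]\le-c_1/2\qquad\text{whenever }2<U_j\le R.
$$

Let $\vartheta=\min\{1/C_2,\ c_1/(2C_2^2)\}$ and $Z_j=\exp(\vartheta U_j/\eta)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E[Z_{j+1}\mid\text{history}]\le Z_j$ when $2<U_j\le R$. When $U_j\le2$, we have $Z_{j+1}\le e^{2\vartheta/\eta+1}$.

Let $J$ be the first $j$ with $U_j>R-1$. Then $\mathbb E Z_{j\wedge J}\le Z_0+je^{2\vartheta/\eta+1}$. By Markov's inequality, for a constant $C_\eta$ depending on $\eta$,

$$
\Pr(J\le j)\le C_\eta(1+j)\,p_0^{\vartheta/(2C_1\eta)}.
$$

Choose $\eta$ small enough that $C_2\eta\le1$ and $\vartheta/(2C_1\eta)\ge k+1$. For small $p_0$, we have $U\le R$ at every visit up to $J\ell$, so $T_\tau>J$. Hence $\Pr(T_\tau\le p_0^{-k})=O(p_0)$. ∎

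*Proof of Theorem 2, upper bound for plain GRPO.* Keep this $\eta$, taken to be at most $1$. In this part $b$, $w$ and $\Lambda$ refer to the group size $K'=K+K_g$ and to $\lambda_t=0$.

Every update is a nonnegative combination of correct features, so $s_t\ge0$. An update on a hard prompt cannot increase $z$, because $\log(1+e^s)$ is $1$-Lipschitz and $\delta^2\iota_2<\lambda-\iota_1$. An update on the easy prompt increases $z$ by at most $\eta(1+\delta^2)/2\le1$. It requires a failed response, which has probability at most $K'e^{-z}$. Therefore

$$
\mathbb E[e^{z_{t+1}}\mid\text{history}]\le e^{z_t}+2K',\qquad e^{z_0}=2.
$$

Let $n=\lfloor p_0^{-1-1/k}\rfloor$, and let $T^\circ$ be the first time at which $e^{z_t}>n^2$. Optional stopping gives $\Pr(T^\circ\le n)\le(2+2K'n)/n^2\to0$.

Set $T=T_\tau\wedge T^\circ\wedge n$. For $t<T$ we have $p'\le\tau M/m<1$, and (6) gives $p'/(1-p')\ge p_0n^{-2/m}$. By (2), $w(p')=\Omega(p_0n^{-2/m})$. A hard prompt is drawn with probability at least $1/2$, so (5) gives

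$$
\mathcal A=\Omega\big(p_0n^{-2/m}\,\mathbb E[T]\big).
$$

Lemma 6, applied to the rescaled instance with $\xi=1/n$, gives $\mathcal A=O(\log(1/p_0))$. Hence

$$
\Pr(T=n)\le\frac{\mathbb E[T]}n=O\Big(\frac{\log(1/p_0)}{p_0\,n^{1-2/m}}\Big)\to0,
$$

because $m>2(k+1)$ implies $(1+1/k)(1-2/m)>1$. Finally, $\Pr(T_\tau>n)\le\Pr(T=n)+\Pr(T^\circ\le n)\to0$. ∎

### A.4 The leading constant for two responses

*Proof of Proposition 3.* By rescaling, assume $\gamma=1$. At each visit the logit $z_t$ increases by $\eta[b(n_t)+\lambda_t\mathbf 1_{A_t}(1-p_t)]\ge0$, where $n_t$ counts the correct unguided responses. Let $T=T_\tau\wedge n$. Among the visits before $T$, let $N_+$ count those with an unguided success and $N_A$ those with an acceptance.

The deficit $(g_*-g_t)_+$ starts at $g_*$ and can rise only at visits counted by $N_+$. So at most $g_*+N_+$ all-failure visits occur below level $g_*$. The useful-hint condition bounds the expected number of other all-failure visits by $\mathbb E N_A/c$. Thus

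$$
\mathbb E[T]\le g_*+2\,\mathbb E N_++\mathbb E N_A/c.
$$

The convex function $z+e^z$ has derivative $1/(1-\sigma(z))$, so each acceptance raises it by at least $\eta\lambda_{\min}$. This gives $N_A\le\log(1/p_0)/(\eta\lambda_{\min})+O(1)$.

Fix $0<\delta<\min\{\tau,1/(2K)\}$. Visits with $p_t<\delta$ contribute at most $K\delta\,\mathbb E[T]$ to $\mathbb E N_+$. Only $O_\delta(1)$ mixed groups occur while $\delta\le p_t<\tau$, since each raises $z$ by at least $\eta b(1)$. In that range, (3) shows that a success has probability at most $\Pr(\text{mixed})/(1-\tau)$. Therefore

$$
(1-2K\delta)\,\mathbb E[T]\le\frac{\log(1/p_0)}{\eta\lambda_{\min}c}+O_\delta(1).
$$

Letting $n\to\infty$, then $p_0\downarrow0$, then $\delta\downarrow0$ proves the upper bound.

Under the additional hypotheses, (2) bounds the expected increment of $z$ before $T_\delta$ by $\eta(\lambda_{\min}c+\lambda_c\delta)$. Summing the nonnegative increments gives

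$$
\mathbb E[T_\tau]\ge\mathbb E[T_\delta]\ge\frac{\operatorname{logit}\delta-\operatorname{logit}p_0}{\eta(\lambda_{\min}c+\lambda_c\delta)}.
$$

Letting $p_0\downarrow0$ and then $\delta\downarrow0$ gives the matching lower bound. ∎

## B Limitations

The results concern fixed features, binary rewards, one prompt per gradient step, and accuracy on the training prompts. They do not cover autoregressive models in which different valid prefixes lead to different valid continuations. With several correct responses, $L$ depends on the least likely one and can exceed $\log(1/p_0)$ substantially. The threshold is a worst-case statement, so particular instances may tolerate larger weights. We do not claim that the dependence of Theorem 1 on $M$, $g_*$ or $H$ is optimal.
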